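# A Black-Box Lower Bound for Learning Mode Weights from Local Steps and Global Jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Noise-Contrastive Estimation (CNCE) learns the mode weights of an Energy-Based Model (EBM) by comparing energies across modes. With the data density as its noise, it is within a factor of two of the Cramér–Rao bound. Yu et al. [2025] approximate this oracle by combining local perturbations with global jumps. We prove that in high dimension this combination can fail for every loss, if the energy is accessed only through evaluations of it and its derivatives.

Our example has one unknown parameter and two equally weighted modes in $\mathbb R^D$, whose Hessians are within any fixed $\delta$ of the identity. The learner may adaptively jump to points at distance of order $\sqrt D$ from the data and from each other. It may also explore a radius $c\sqrt D$ around all these points and around the data. For every polynomial budget there is a constant $c>0$ such that, with probability tending to one, the learner gives one mode a weight below $\exp(-D^{1-\delta})$. A radius of $6\sqrt D$ makes the problem polynomial. For polynomially conditioned modes, we obtain a stretched-exponential lower bound whenever a polynomially wide band of distances between $D^{1/4}$ and $D^{1/2}$ is left unused.

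## 1 Introduction

An Energy-Based Model specifies a density up to its normalizing constant. Estimators such as Score Matching avoid this constant by comparing energies at nearby points. They are therefore nearly insensitive to the weights of well-separated modes [Wenliang and Kanagawa, 2021, Koehler et al., 2023].

Yu et al. [2025] propose to compare distant points as well. They prove that CNCE is efficient up to a factor of two when its noise is the data density. Their algorithm replaces this density by a Kernel Density Estimate (KDE) and adds small Gaussian perturbations. They leave open how much of the guarantee survives the replacement.

We show that, for black-box energies in high dimension, no polynomial guarantee survives, even when both modes are nearly standard Gaussian. Changing the loss, using derivatives or choosing the jumps adaptively does not help. In our example the weight of a mode can only be found by comparing points at *intermediate* distances, which neither local steps nor global jumps do.

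## 2 Background

**CNCE with local and global noise** Given an unnormalized model $f_\theta$ and a noise kernel $p_n$, CNCE [Ceylan and Gutmann, 2018] minimizes the empirical version of

$$-2\,\mathbb E_{p_d(x)p_n(y|x)}\log \operatorname{sigmoid}\Big(\log\frac{f_\theta(x)p_n(y|x)}{f_\theta(y)p_n(x|y)}\Big). \tag{1}$$

For $p_n(y|x)=p_d(y)$ and $N$ data points, the asymptotic covariance is $2I_F^{-1}/N$, where $I_F$ is the Fisher information [Yu et al., 2025, Corollary 2]. In the practical algorithm, every noise point is a data point plus isotropic Gaussian noise, with a bandwidth taken from a finite grid.

**Lower bounds for particular losses** Score Matching is inefficient for distributions with poor isoperimetry [Koehler et al., 2023]. Noise-Contrastive Estimation with moment-matched Gaussian noise can be exponentially inefficient in the dimension [Lee et al., 2023]. Yu et al. [2026] describe further failures heuristically and confirm them in experiments. These results leave open whether another loss could succeed from the same evaluations.

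**Lower bounds for normalizing constants** The closest earlier result is due to Eldan [2011]: for some $\varepsilon>0$, even $\exp(D^\varepsilon)$ uniform samples do not determine the volume of a convex body. The learner in that result makes no queries. When queries are unrestricted, log-concave normalizing constants can be computed in polynomial time [Applegate and Kannan, 1991, Lovász and Vempala, 2006]. For well-conditioned densities and constant accuracy, Ge et al. [2020] prove that $D^{1-o(1)}$ queries are needed. Our bounds are superpolynomial although the learner has both samples and adaptive queries far from the samples.

## 3 The limits of local steps and global jumps

We study the one-parameter model

$$f_\theta(x)=e^{-V_0(x)}+e^{\theta-V_1(x)},\qquad x\in\mathbb R^D. \tag{2}$$

An *instance* consists of $V_0$, $V_1$ and the true parameter $\theta^*$. It belongs to $\mathcal M(\alpha,\beta)$ if both potentials are smooth, with Hessians between $\alpha I$ and $\beta I$. Let $Z_0,Z_1$ be the integrals of $e^{-V_0},e^{-V_1}$. The instance is *balanced* if $\theta^*=\log(Z_0/Z_1)$, so that each mode has weight $1/2$. An estimate $\hat\theta$ then gives one mode a weight below $e^{-|\hat\theta-\theta^*|}$.

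**Learners** An *$(r,\rho)$-learner* receives independent data points, each labelled with its mode. These are its initial *anchors*. It then makes adaptive, possibly randomized, queries of two kinds.

- A *step* queries a point within distance $r$ of an anchor.
- A *jump* queries a point at distance at least $\rho$ from every anchor. This point becomes an anchor.

Each query returns the exact values and all derivatives of $V_0$ and $V_1$. The *budget* bounds the total number of data points and queries. Computation is unlimited. Any method whose queries are never at a distance in $(r,\rho)$ from each other or from the data is an $(r,\rho)$-learner.

**Theorem 1 (Nearly Gaussian modes)** *Fix $A\ge1$, $\delta\in(0,1)$ and $a\in(0,1]$. There are a constant $c>0$ and, for all large $D$, a prior on balanced instances in $\mathcal M(1-\delta,1+\delta)$, such that every $(c\sqrt D,a\sqrt D)$-learner with budget $D^A$ satisfies*

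$$\Pr\big(|\hat\theta-\theta^*|\ge D^{1-\delta}\big)=1-o(1). \tag{3}$$

*The $o(1)$ term is uniform over learners as $D\to\infty$.*

The error is nearly the largest possible, since one evaluation per mode already gives error $O(D)$ (Appendix B.6). The modes may be placed arbitrarily far apart. The Fisher information then approaches $1/4$, so oracle CNCE has asymptotic squared error about $8/N$ in every dimension. Samples from the oracle noise are just more data, which the theorem allows. The advantage of the oracle therefore lies in the density values it supplies to Eq. 1.

The theorem covers the practical algorithm whatever its bandwidths are.

**Corollary 2 (Gaussian and KDE noise)** *Fix $A\ge1$, $\delta\in(0,1)$ and an integer $L$. Let the bandwidths $\sigma_1,\dots,\sigma_L\ge0$ depend arbitrarily on $D$. Consider any estimator with budget $D^A$ that queries only data points $x_i$ and points $x_i+\sigma_l\xi$, where $\xi\sim\mathcal N(0,I)$ is drawn afresh after $i$ and $l$ are chosen. Then Eq. 3 holds on some sequence of balanced instances in $\mathcal M(1-\delta,1+\delta)$.*

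This includes any mixture of local and KDE-based CNCE losses, tuned on validation data over a bandwidth grid of fixed size. With a polynomial condition number, the bound becomes stretched-exponential and extends to shorter jumps.

**Theorem 3 (A missing band of distances)** *Fix $b\in(1/4,1/2]$ and $0<\delta<4b-1$. For all large $D$ there is a prior on balanced instances in $\mathcal M(1/2,D^{1-2b+\delta})$ such that, uniformly over $(D^{b-\delta},D^b)$-learners with budget $\exp(D^{\delta/40})$,*

$$\Pr\big(|\hat\theta-\theta^*|\ge D^{4b-1-\delta}\big)=1-o(1).$$

Known integration algorithms show that the radius in Theorem 1 has the right order.

**Proposition 4 (Long steps suffice)** *Fix $\eta\in(0,1)$ and let $D$ be large. Consider instances in $\mathcal M(1/2,\beta)$ whose mode weights are both at least $1/4$. There is a learner that uses $O(\eta^{-2})$ data points, no jumps, and $\mathrm{poly}(D,\beta,1/\eta)$ steps with $r=6\sqrt D$, and achieves $|\hat\theta-\theta^*|\le\eta$ with probability at least $0.9$.*

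## 4 Hiding the weight of a mode

This section gives an informal outline. The proofs are in the appendix.

**A random perturbation** Up to smoothing and truncation, we take $V_1(x)=|x|^2/2+|u(x)|^2/2$, where $u$ is a Gaussian field with many independent coordinates. Their variances are encoded by numbers $t_j\ge1$. The normalizing constant concentrates around a multiple of $\prod_jt_j^{-1/2}$.

**Steps reveal one number per anchor** We choose the covariance so that, near each anchor, $u$ looks like $G+\zeta$. Here $G$ has independent and identically distributed coordinates, and $\zeta$ is a random constant vector that carries all dependence on the $t_j$. The energy is invariant under rotations of $u$. Exploring the neighbourhood therefore reveals no more about the $t_j$ than $|\zeta|^2$ does.

**These numbers reveal only moments** The variable $|\zeta|^2$ is a weighted chi-square. Its weights are proportional to $t_j-1$ at a jump, and to $1-1/t_j$ at a data point of this mode. We construct lists that share many power sums of positive and negative order but have different products.

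**Origin of the ideas** Comparing samples from a random distribution with independent ones, through concentration of the normalizer, follows Eldan [2011] and the planting method [Achlioptas and Coja-Oghlan, 2008]. Moment matching is standard in functional estimation [Wu and Yang, 2016]. That a bounded region may not identify the variance of a Gaussian field is familiar in spatial statistics [Zhang, 2004]. Our use of square exponents to make a polynomial flat at $1$ follows Borwein et al. [1999].

## 5 Discussion

**Consequences for noise design** A black-box method with a polynomial guarantee for nearly Gaussian modes must use the intermediate distances that Theorem 1 excludes. Methods with a continuum of noise levels [OuYang et al., 2026, Yu et al., 2026] use such distances, and our results say nothing against them.

**Scope** The hard energies are random functions, and we do not show that small neural networks can represent them. The bounds are asymptotic in the dimension. They are compatible with the consistency of CNCE in fixed dimension and with the experiments of Yu et al. [2025]. In Theorem 1 the constant $c$ depends on $A$. We do not know whether every fixed $c>0$ admits some polynomial budget.

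# Appendix

Appendix A defines the hard instances and states a general lower bound. Appendix B contains all proofs. Throughout, $\gamma$ is the standard Gaussian measure on $\mathbb R^D$, $\partial_e$ is the derivative along a unit vector $e$, and $C$ is an absolute constant that may change from line to line.

## A The hard instances

**Step polynomials** Let $s\in(0,1/e]$. A polynomial $\Delta(q)=\sum_{i=1}^Pc_iq^i$ is an *$(s,\varepsilon)$-step* if

$$\Delta(1)=1,\qquad \sum_i|c_i|s^i\le\varepsilon,\qquad |\Delta(q)-1|\le\varepsilon\ \text{ on }[1-s,1]. \tag{4}$$

Split $\Delta=\Delta_+-\Delta_-$ according to the signs of its coefficients, and put $\nu=\Delta_-(1)$.

**Matched lists** Two lists $t,t'\in[1,T]^n$ are *$k$-matched with gap $d>0$* if

$$\sum_jt_j^i=\sum_j(t'_j)^i\ \text{ for all integers }|i|<k,\qquad \sum_j\log t'_j-\sum_j\log t_j=d. \tag{5}$$

**Parameters** Given a step polynomial, matched lists, an integer $m\ge2$, a jump length $\rho$ and a budget $B$, set

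$$W=2(T-1),\qquad g=W\nu,\qquad v=W+g,\qquad J=2(n+k)m,$$

$$H=\frac{PD\log(1/s)}{\rho^2},\qquad R^2=J\log(1+v)+10\log B.$$

We assume $g\le1$ and $\rho\le\sqrt D$. In particular $H\ge1$.

**The field** For $\ell\in\{0,\dots,m\}$, concatenate $\ell$ copies of $t'$, $m-\ell$ copies of $t$, and $km$ copies of the number $T$. Repeat every entry twice to obtain $\tau_1,\dots,\tau_J$. Put $w_j=(1+g)(\tau_j-1)\in[0,W]$.

Let $u:\mathbb R^D\to\mathbb R^J$ have independent centred Gaussian coordinates with covariances

$$K_j(x,y)=W\Delta_-(q)+w_j\Delta(q),\qquad q=q(x,y)=s^{4|x-y|^2/\rho^2}. \tag{6}$$

Since $K_j=(W-w_j)\Delta_-(q)+w_j\Delta_+(q)$ is a nonnegative combination of Gaussian kernels, this field exists and is smooth. The variance of $u_j(x)$ is $g+w_j\le v$.

**The potentials** Let $h=B^{-C_1}$ for a sufficiently large absolute constant $C_1$. Take the nodes $z_\alpha$ and functions $\psi_\alpha$ of Lemma 10 below, and independent vectors $\xi_\alpha\sim\mathcal N(0,I_J)$. Define

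$$\tilde u(x)=\sum_\alpha\psi_\alpha(x)\big(u(z_\alpha)+h^4\xi_\alpha\big). \tag{7}$$

This interpolation lets us answer exact queries from finitely many noisy values of $u$.

Let $F(u)=\phi(|u|)$, where $\phi(0)=\phi'(0)=0$ and $\phi''$ is a smooth function with values in $[0,1]$, equal to $1$ on $[0,R]$ and to $0$ beyond $2R$. Then

$$0\preceq\nabla^2F\preceq I,\qquad|\nabla F|\le2R,\qquad\big|e^{-F(u)}-e^{-|u|^2/2}\big|\le e^{-R^2/2}. \tag{8}$$

Let $\chi(x)\in[0,1]$ be a fixed smooth function of $|x|/\sqrt D$, equal to $1$ for $|x|\le2\sqrt D$ and to $0$ for $|x|\ge3\sqrt D$. For an arbitrary fixed $\mu\in\mathbb R^D$, we use the balanced instance with

$$V_0(x)=\tfrac12|x-\mu|^2,\qquad V_1(x)=\tfrac12|x|^2+F\big(\chi(x)\tilde u(x)\big). \tag{9}$$

**Proposition 5 (General lower bound)** *There is an absolute constant $C_0$ with the following property. Suppose the parameters depend on $D$ and satisfy, as $D\to\infty$,*

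*(a) $g\le1$, $\ \max(J,H,v)\le D\le B$, $\ \rho\le\sqrt D$, $\ r+1\le s\rho/4$ and $\varepsilon\le B^{-C_0}$;*

*(b) $R^2(1+vH^2\log D)=o(D)$;*

*(c) $Bm(2n/\sqrt m)^k=o(1)$.*

*Then there is a prior on balanced instances in $\mathcal M\big(1-o(1),\,1+o(1)+CvH\log D\big)$ such that, uniformly over $(r,\rho)$-learners with budget $B$ and over $\mathcal E\ge1$,*

$$\Pr\big(|\hat\theta-\theta^*|\le\mathcal E\big)\le\frac{4\mathcal E}{md}+\frac1m+o(1).$$

## B Theoretical results

### B.1 Useful lemmas

The *Lagrange weights* of distinct positive numbers $y_1,\dots,y_k$ are $\pi_j=\prod_{i\ne j}y_i/(y_i-y_j)$. They satisfy $\sum_j\pi_jf(y_j)=f(0)$ for every polynomial $f$ of degree less than $k$. For $y_j=j^2$, factoring $i^2-j^2$ gives

$$|\pi_j|=\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le2. \tag{10}$$

**Lemma 6 (Two step polynomials)** *Let $p\ge1$ be an integer.*

*(i) For $s\le1/9$ there is an $(s,(9s)^p)$-step with $P\le2p$ and $1+\nu\le9^p$.*

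*(ii) For an integer $M\ge7$, $P=p(1+Mp^2)$ and $s\le1/P$, there is an $(s,3(Ps)^p)$-step of degree $P$ with $\nu\le7/M$.*

*Proof.* (i) Take

$$\Delta(q)=\sum_{j=p}^{2p-1}\binom{2p-1}{j}q^j(1-q)^{2p-1-j}.$$

All its monomials have degree at least $p$, and the absolute values of its coefficients sum to at most $3^{2p-1}$. This gives the second condition in Eq. 4 and the bound on $1+\nu=\Delta_+(1)$. The other conditions follow from $1-\Delta(q)=\Delta(1-q)$.

(ii) Let $\pi_0,\dots,\pi_p$ be the Lagrange weights of $y_j=p(1+Mj^2)$, $0\le j\le p$. Take $\Delta(q)=\sum_j\pi_jq^{y_j}$. Then $\Delta(1)=1$ and $\pi_0>0$. For $j\ge1$, Eq. 10 gives

$$|\pi_j|=\frac1{Mj^2}\prod_{i\ge1,\,i\ne j}\Big(1+\frac1{Mi^2}\Big)\frac{i^2}{|i^2-j^2|}\le\frac4{Mj^2}.$$

Hence $\nu\le7/M$ and $\sum_j|\pi_j|=1+2\nu\le3$, so $\sum_j|\pi_j|s^{y_j}\le3s^p$.

For $x\in[0,s]$, expand $(1-x)^{y_j}$ to order $p$. The remainder is at most $(Ps)^{p+1}$ in absolute value. For $1\le i\le p$, the coefficient $\binom{y}{i}$ is a polynomial in $y$ of degree $i$ that vanishes at $0$. These terms therefore cancel in the sum over $j$, leaving $|\Delta(1-x)-1|\le3(Ps)^{p+1}$. □

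**Lemma 7 (Existence of matched lists)** *Let $y_1,\dots,y_k$ be distinct positive numbers with Lagrange weights $\pi_j$. Put $\Lambda=\sum_j|\pi_j|$ and let $\tau,\kappa>0$. Let $t_1<\dots<t_n$ be the distinct values of $\tau y_i/y_j$. Suppose that $t_1\ge1+\kappa$ and that consecutive values differ by at least $\kappa$. Put $T=t_n+\kappa$. Then some $t'\in[1,T]^n$ is $k$-matched with $t$, with gap*

$$d=\log(1+\eta),\qquad\eta=\frac{\kappa}{4\Lambda^2T}.$$

*Proof.* Give $\tau y_i/y_j$ the weight $\pi_i\pi_j$, and let $\omega_l$ be the total weight at $t_l$. Then $\sum_l|\omega_l|\le\Lambda^2$. For integers $|i|<k$,

$$\sum_l\omega_lt_l^i=\tau^i\Big(\sum_j\pi_jy_j^i\Big)\Big(\sum_j\pi_jy_j^{-i}\Big)=\mathbf 1_{i=0}.$$

Consequently the function

$$f(x)=1+\eta\sum_l\frac{\omega_lt_l}{x+t_l}$$

equals $1+O(x^{-k})$ at infinity and $1+\eta+O(x^k)$ at zero.

At each point $x=-t_l\pm\kappa/2$ we have $|f(x)-1|\le2\eta\Lambda^2T/\kappa=1/2$. So the monic polynomial $f(x)\prod_l(x+t_l)$, of degree $n$, changes sign across each of the $n$ disjoint intervals $|x+t_l|<\kappa/2$. Call its roots $-t'_l$. Then $t'\in[1,T]^n$ and $f(x)=\prod_l(x+t'_l)/(x+t_l)$. Expanding $\log f$ at infinity and at zero gives Eq. 5. □

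**Lemma 8 (Weighted sums of exponentials)** *Let $x,x'\in[0,X]^n$ have equal power sums of orders $1,\dots,k-1$. Let the $E_j$ be standard exponential variables and let $\Gamma/X\sim\mathrm{Gamma}(km)$, all independent, with $m\ge2$. Then $\Gamma+\sum_jx_jE_j$ and $\Gamma+\sum_jx'_jE_j$ are within total variation distance $(2n/\sqrt m)^k$.*

*Proof.* The sums $Y=\sum_jx_jE_j$ and $Y'=\sum_jx_j'E_j$ have equal cumulants, and hence equal moments, of orders below $k$. By Minkowski's inequality, their $k$-th moments are at most $(nX)^kk!$.

The density $f$ of $\Gamma$ is the $k$-fold convolution of the unimodal density $f_1$ of $X\cdot\mathrm{Gamma}(m)$. Stirling's bound gives $\|f_1'\|_1=2\max f_1\le2/(X\sqrt m)$. Hence $\|f^{(k)}\|_1\le(2/(X\sqrt m))^k$.

Expand $f(\cdot-Y)$ to order $k-1$. The remainder has $L^1$ norm at most $Y^k\|f^{(k)}\|_1/k!$. Do the same for $Y'$ and take expectations. The polynomial terms cancel, and the two remainders give the bound. □

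**Lemma 9 (Comparing Gaussian fields)**

*(i) Suppose two centred Gaussian vectors have covariance entries bounded by $v$ in absolute value and differing by at most $\varepsilon'$. Tilt each law by $\exp(-\frac12\sum_{i\in S}x_i^2)$, where $|S|\le B$. Then the logarithms of the two normalizers differ by at most $B^2\varepsilon'$. The tilted laws are centred Gaussian, with covariance entries differing by at most $\varepsilon'(1+Bv)^2$.*

*(ii) Suppose an algorithm adaptively requests $Q$ values of a centred Gaussian field with $J$ independent coordinates, each observed with fresh noise $\mathcal N(0,\sigma^2I_J)$. Consider two such fields whose covariances differ entrywise by at most $\varepsilon''$ on every sequence the algorithm can request. Then the Kullback–Leibler divergence between the transcripts is at most $JQ^2\varepsilon''/\sigma^2$.*

*Proof.* (i) For covariance $K$, the normalizer is $\det(I+K_{SS})^{-1/2}$ and the tilted covariance is

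$$K-K_{\cdot S}(I+K_{SS})^{-1}K_{S\cdot}.$$

The two matrices $I+K_{SS}$ dominate $I$ and differ by at most $B\varepsilon'$ in operator norm. Thus their ordered log-eigenvalues differ by at most $B\varepsilon'$, and so do their inverses in operator norm. The first fact bounds the normalizers. Changing one factor at a time in the tilted covariance gives the entrywise bound $\varepsilon'+2Bv\varepsilon'+B^2v^2\varepsilon'$.

(ii) Fix the internal randomness of the algorithm. Write the answers as $o=(o_1,\dots,o_J)$ with $o_j\in\mathbb R^Q$. By the chain rule, their density is $\prod_j\mathcal N(o_j;0,\Sigma_j)$. Here $\Sigma_j=\Sigma_j(o)$ is the covariance, including noise, at the points that the algorithm requests when its answers are $o$. Define $\Sigma_j^\circ$ in the same way for the second field.

Both matrices dominate $\sigma^2I$. So each is at most $1+\eta$ times the other, where $\eta=Q\varepsilon''/\sigma^2$. The log density ratio is therefore at most

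$$\frac\eta2\sum_j\big(Q+o_j^\top\Sigma_j^{-1}o_j\big).$$

Under the first law, $o_j^\top\Sigma_j^{-1}o_j$ is the sum of $Q$ squared standardized prediction errors, so its mean is $Q$. The divergence is at most $JQ\eta$. □

**Lemma 10 (Smooth interpolation from few values)** *For large $D$ and $0<h\le1/D$, there are nodes $z_\alpha\in\mathbb R^D$, possibly repeated, and smooth functions $\psi_\alpha$ with the following properties.*

*(i) Each $x$ has a neighbourhood on which all but $CD^3$ of the $\psi_\alpha$ vanish, and the nodes of the others are within distance $1$ of $x$. At most $(D/h)^{CD}$ nodes have norm at most $4\sqrt D$.*

*(ii) Let $u$ be a smooth vector-valued function. Suppose that, within distance $1$ of $x$, we have $|\partial_e^3u|\le M$ for all $e$ and $|\epsilon_\alpha|\le h^3$ at all nodes. Then, for $i\le2$ and all $e$,*

$$\Big|\partial_e^i\Big(\sum_\alpha\psi_\alpha\cdot\big(u(z_\alpha)+\epsilon_\alpha\big)-u\Big)(x)\Big|\le D^C(1+M)h.$$

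*Proof.* We first work at unit mesh. Take a smooth function $\omega:\mathbb R\to[0,1]$ supported inside $(0,1)$ and equal to $1$ on $[\frac1{2D+2},1-\frac1{2D+2}]$, with $|\omega^{(i)}|\le(CD)^i$ for $i\le2$. For $j=0,\dots,D$ and each corner $o\in\mathbb Z^D+\frac j{D+1}(1,\dots,1)$, put $\omega_o(x)=\prod_i\omega(x_i-o_i)$.

A point $x$ lies in at most one of these supports for each $j$. Each coordinate of $x$ is closer than $\frac1{2D+2}$ to $\mathbb Z+\frac j{D+1}$ for at most one $j$. There are $D$ coordinates and $D+1$ values of $j$, so some $\omega_o(x)$ equals $1$. Hence the functions $\omega_o/\sum_{o'}\omega_{o'}$ form a smooth partition of unity, with first and second derivatives bounded by $D^C$.

For each corner, interpolate by a quadratic at the points $o$, $o+e_i$ and $o+e_i+e_j$ with $i\le j$, where the $e_i$ are the coordinate vectors. Writing $y=x-o$ and $y_0=2-\sum_{i\ge1}y_i$, the Lagrange basis consists of $y_i(y_i-1)/2$ for $0\le i\le D$ and $y_iy_j$ for $0\le i<j\le D$. Multiply these polynomials by the corner's member of the partition of unity, and rescale space by $h$. This defines the $\psi_\alpha$, and (i) follows.

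The scheme reproduces quadratics, and $|\partial_e^i\psi_\alpha|\le D^Ch^{-i}$ for $i\le2$. Subtract from $u$ its quadratic Taylor polynomial at $x$. At the relevant nodes, the residual plus the error $\epsilon_\alpha$ is at most $D^C(1+M)h^3$. This proves (ii). □

### B.2 Proof of Proposition 5

Fix $\ell$ and a learner. All estimates are uniform in both. We choose $C_1$ first and then $C_0$.

**Curvature** The kernel $q^i$ with $i\le P$ is the characteristic function of a centred Gaussian vector with covariance at most $(8H/D)I$. So every derivative of $u_j$ of order $i\le4$ along unit vectors has standard deviation at most $\sigma_i=C\sqrt v\,(H/D)^{i/2}$.

For $i\le3$, consider the Gaussian process $\langle e',\partial_e^iu(x)\rangle$, indexed by $|x|\le4\sqrt D$ and unit vectors $e\in\mathbb R^D$, $e'\in\mathbb R^J$. Since $H\le D$, it is $C\sigma_i$-Lipschitz from the index set into $L^2$. Since $J\le D$, its covering number at radius $\sigma_iy$ satisfies $\mathcal C(y)\le(CD/y)^{3D}$ for $y\le1$.

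Dudley's inequality bounds its expected supremum by $C\sigma_i\int_0^1\sqrt{\log\mathcal C(y)}\,dy$. By the Borell–TIS inequality, the supremum exceeds its mean by $\sigma_i\sqrt D$ with probability at most $e^{-D/2}$ [Adler and Taylor, 2007, Theorems 1.3.3 and 2.1.1]. With probability $1-o(1)$ we therefore have

$$|\partial_e^iu(x)|\le C\sqrt{vD\log D}\,(H/D)^{i/2}\qquad\text{for all }e,\ |x|\le4\sqrt D,\ i\le3. \tag{11}$$

Next, $\Pr(|\xi_\alpha|>1/h)\le2^{J/2}e^{-1/(4h^2)}$. By a union bound, with probability $1-o(1)$ all nodes of norm at most $4\sqrt D$ have $|h^4\xi_\alpha|\le h^3$. For large enough $C_1$, Lemma 10 then gives

$$|\partial_e^i(\tilde u-u)(x)|\le B^{-5}\qquad\text{for all }e,\ |x|\le3\sqrt D,\ i\le2. \tag{12}$$

Put $U=\chi\tilde u$, and note that $|\partial_e^i\chi|\le CD^{-i/2}\le C(H/D)^{i/2}$. We have

$$\partial_e^2F(U)=\langle\partial_eU,\nabla^2F(U)\,\partial_eU\rangle+\langle\nabla F(U),\partial_e^2U\rangle.$$

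By Eqs. 8, 11 and 12, the first term lies in $[0,CvH\log D+o(1)]$. The second has absolute value at most $CR\big(H\sqrt{v\log D/D}+B^{-5}\big)$, which is $o(1)$ by (b). This gives the claimed Hessian bounds.

**Covariances at the two scales** If $|x-y|\le s\rho/2$, then $q\ge1-s^2\log(1/s)\ge1-s$. If $|x-y|\ge\rho/2$, then $q\le s$. Eqs. 4 and 6 therefore give

$$\begin{aligned}|K_j(x,y)-W\Delta_-(q)-w_j|&\le W\varepsilon&&\text{if }|x-y|\le s\rho/2,\\ |K_j(x,y)|&\le W\varepsilon&&\text{if }|x-y|\ge\rho/2.\end{aligned} \tag{13}$$

**The normalizing constant** Put $Z(u)=\int e^{-|u(x)|^2/2}\,d\gamma(x)$. Since $1+g+w_j=(1+g)\tau_j$, its mean is

$$\bar Z=(1+g)^{-J/2}\prod_j\tau_j^{-1/2}=e^{-\theta_0-\ell d},$$

where $\theta_0$ does not depend on $\ell$. Moreover $\bar Z\ge(1+v)^{-J/2}=B^5e^{-R^2/2}$. By (b), both $B$ and $1/\bar Z$ are $e^{o(D)}$.

Call a set of points *separated* if their pairwise distances are at least $\rho$. For at most $B$ separated points $(x_i)_{i\in S}$, apply Lemma 9(i) to each coordinate of $u$, comparing its covariance matrix with the diagonal part. By Eq. 13,

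$$Y(x_S):=\mathbb E\prod_{i\in S}e^{-|u(x_i)|^2/2}=\bar Z^{|S|}e^{O(JB^2W\varepsilon)}=\bar Z^{|S|}\big(1+O(B^{-6})\big). \tag{14}$$

Two independent Gaussian vectors with identity covariance and any means are within distance $\sqrt D$ with probability $e^{-\Omega(D)}$. Integrating Eq. 14 over pairs of points gives

$$\operatorname{Var}\big(Z(u)/\bar Z\big)\le O(B^{-6})+\bar Z^{-2}e^{-\Omega(D)}=O(B^{-6}).$$

Let $\mathcal G$ be the event that Eqs. 11 and 12 hold and that $|Z(u)/\bar Z-1|\le B^{-2}$. By Chebyshev's inequality, $\Pr(\mathcal G)=1-o(1)$.

On $\mathcal G$, we have $|F(U)-F(u)|\le2RB^{-5}\le2B^{-4}$ wherever $|x|\le2\sqrt D$. The rest of space has $\gamma$-measure $e^{-\Omega(D)}$. Together with Eq. 8, this yields

$$\int\big|e^{-F(U)}-e^{-|u|^2/2}\big|\,d\gamma\le CB^{-4}Z(u)+Ce^{-R^2/2}+e^{-\Omega(D)}=O(B^{-4})\,\bar Z. \tag{15}$$

Since $\theta^*=-\log\int e^{-F(U)}d\gamma$, we conclude that

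$$\theta^*=\theta_0+\ell d+o(1)\qquad\text{on }\mathcal G. \tag{16}$$

**Drawing the data before the field** We now change the joint law of $(u,\xi)$ and the labelled data twice. Queries are still answered by Eq. 9. Let $S$ index the data points with label $1$.

First, draw those points from $e^{-|u|^2/2}\gamma/Z(u)$. By Eq. 15, this changes the joint law by at most $\Pr(\mathcal G^c)+O(B^{-3})$ in total variation. On $\mathcal G$, each data point now has density at most $2/\bar Z$ relative to a Gaussian with identity covariance. The data are therefore separated, except with probability at most $\Pr(\mathcal G^c)+4B^2\bar Z^{-2}e^{-\Omega(D)}=o(1)$.

Take as reference law the one in which $(u,\xi)$ follows its prior and, independently, the data are drawn from $\mathcal N(\mu,I)$ or $\gamma$ according to fair labels. Relative to it, the current law has density

$$Z(u)^{-|S|}\prod_{i\in S}e^{-|u(x_i)|^2/2}.$$

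Second, replace $Z(u)^{|S|}$ by $Y(x_S)$. This gives another probability law. On $\mathcal G$ and for separated data, the ratio of the two densities is $1+O(1/B)$ by Eq. 14. That event has probability $1-o(1)$ under the current law, so this change also costs $o(1)$.

Under the resulting law, the data follow the reference law, which does not depend on $\ell$. Given the data, $u$ follows its prior tilted by $\prod_{i\in S}e^{-|u(x_i)|^2/2}$, and $\xi$ is independent of $u$. From now on we condition on separated data.

**Independent fields at the anchors** Number the anchors in order of appearance. There are at most $B$ of them, and they are separated. By Lemma 10(i), a query belonging to anchor $i$ can be answered from at most $CD^3$ noisy values $u(z_\alpha)+h^4\xi_\alpha$, at nodes within distance $r+1$ of that anchor. We record these requests as pairs $(i,z_\alpha)$ and request each $\alpha$ at most once. No node is needed by two anchors. After padding with discarded requests at a data point, each with fresh noise, the number of requests is a fixed $Q\le CD^3B$.

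Consider the *ideal model* in which the request $(i,z)$ uses the field

$$u_i^\circ(z)=G_i(z)+\zeta_i.$$

Here $G_i$ has independent centred Gaussian coordinates, each with covariance $W\Delta_-(q)$, and $\zeta_i\sim\mathcal N(0,\operatorname{diag}(w))$. All the $G_i$ and $\zeta_i$ are independent. We then tilt their law by $\prod_{i\in S}e^{-|u_i^\circ(x_i)|^2/2}$.

Take any two of the requested pairs and the pairs $(i,x_i)$ with $i\in S$. If they share an anchor, their points are within $2(r+1)\le s\rho/2$. Otherwise they are at least $\rho/2$ apart. By Eq. 13, the real and ideal covariances differ by at most $W\varepsilon$ before tilting. Both parts of Lemma 9 together bound the divergence between the real and ideal transcripts by

$$JQ^2h^{-8}W\varepsilon(1+Bv)^2.$$

This is $o(1)$ for large enough $C_0$. By Pinsker's inequality, we may work in the ideal model.

**Reduction to one number per anchor** In the ideal model, give each anchor its own independent copy of the noise $\xi$. This changes nothing, because no node is shared. The answers at anchor $i$ are then determined by the function

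$$\Phi_i=F\Big(\chi\sum_\alpha\psi_\alpha\cdot\big(G_i(z_\alpha)+\zeta_i+h^4\xi_{i,\alpha}\big)\Big),$$

and these functions are independent across anchors.

Given $\zeta_i$, the law of $G_i$ is its prior, tilted by $e^{-|G_i(x_i)+\zeta_i|^2/2}$ if $i\in S$. This law does not involve $\ell$. It is also equivariant when one orthogonal map of $\mathbb R^J$ is applied to both $G_i$ and $\zeta_i$. The noise is isotropic and $F$ is radial. Hence the law of $\Phi_i$ given $\zeta_i$ depends only on $|\zeta_i|$. The whole transcript can thus be generated from the independent variables $(|\zeta_i|^2)_{i\le B}$ without knowing $\ell$.

**Comparing the hypotheses** For $i\notin S$, the coordinates of $\zeta_i$ have variances $(1+g)(\tau_j-1)$. For $i\in S$, integrating out $G_i(x_i)\sim\mathcal N(0,gI_J)$ tilts $\zeta_i$ by $e^{-|\zeta_i|^2/(2+2g)}$. Its coordinates remain independent centred Gaussians, with variances

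$$\frac{w_j(1+g)}{1+g+w_j}=(1+g)\Big(1-\frac1{\tau_j}\Big).$$

Every entry of the list was repeated twice. So $|\zeta_i|^2/(2+2g)$ is a weighted sum of independent standard exponentials, one for each entry before repetition. The weight of an entry $\tau$ is $\varphi(\tau)=\tau-1$ if $i\notin S$, and $\varphi(\tau)=1-1/\tau$ if $i\in S$.

In both cases $\varphi$ maps $[1,T]$ into $[0,\varphi(T)]$. By Eq. 5, the lists $\varphi(t)$ and $\varphi(t')$ have equal power sums of orders below $k$. Passing from $\ell$ to $\ell+1$ replaces one copy of $t$ by $t'$. The $km$ copies of $T$ supply the variable $\Gamma$ of Lemma 8, and the remaining terms add a common independent summand. The law of each $|\zeta_i|^2$ therefore changes by at most $(2n/\sqrt m)^k$ in total variation.

Summing over anchors and over consecutive values of $\ell$ gives at most $Bm(2n/\sqrt m)^k$, which is $o(1)$ by (c).

**Conclusion** In the original experiment, the law of $\hat\theta$ under any $\ell$ is thus within $o(1)$ of its law under $\ell=0$. Draw $\ell$ uniformly from $\{0,\dots,m\}$. By Eq. 16, on $\mathcal G$ the event $|\hat\theta-\theta^*|\le\mathcal E$ implies $|\hat\theta-\theta_0-\ell d|\le2\mathcal E$. Any given value of $\hat\theta$ satisfies this for at most $4\mathcal E/d+1$ values of $\ell$, which gives the stated bound. Finally, condition the prior on $\mathcal G$. This enforces the Hessian bounds and changes probabilities by $o(1)$. □

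### B.3 Proof of Theorem 1

In this proof, implied constants may depend on $A$, $\delta$ and $a$. Set

$$B=D^A,\quad k=\lceil2A\rceil+3,\quad m=\Big\lfloor\frac D{6k}\Big\rfloor,\quad p=\Big\lceil\frac{\delta\log D}{10k}\Big\rceil,\quad\lambda=10^{-p}.$$

**The lists** Apply Lemma 7 with $y_j=e^{j\lambda}$, $\tau=e^{k\lambda}$ and $\kappa=\lambda$. Then $t_j=e^{j\lambda}$ for $1\le j\le n=2k-1$. We have $T=1+O(\lambda)$ and $\Lambda=O(\lambda^{1-k})$. Since $(\log10)/5<1/2$,

$$d=\Omega(\lambda^{2k-1})=\Omega(D^{-\delta/2}).$$

**The polynomial** Apply Lemma 6(i) with the constant $s=\frac19\exp(-10kAC_0/\delta)$. Then $\varepsilon=(9s)^p\le B^{-C_0}$ and

$$g\le v=W(1+\nu)=O(0.9^p)=D^{-\Omega(1)}.$$

**The conditions** Take $\rho=a\sqrt D$, $c=sa/8$ and $r=c\sqrt D$. Then $J\le D$ and $H=O(\log D)$, so (a) holds for large $D$. We have $vH^2\log D=o(1)$ and $R^2\le Dv+10A\log D=o(D)$, which gives (b). The quantity in (c) is $O(D^{A+1-k/2})=o(1)$.

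Proposition 5 now gives instances in $\mathcal M(1-o(1),1+o(1))$. Since $md=\Omega(D^{1-\delta/2})$, taking $\mathcal E=D^{1-\delta}$ proves the theorem. □

### B.4 Proof of Corollary 2

Suppose that, along a subsequence of dimensions, the supremum over instances of the probability in Eq. 3 stays bounded away from $1$. Pass to a further subsequence on which every $\sigma_l$ converges in $[0,\infty]$. Choose $a\in(0,1]$ so that every bandwidth with a nonzero limit is eventually at least $2a$. Let $c$ be given by Theorem 1.

If $\sigma_l\to0$, the query $x_i+\sigma_l\xi$ is within $c\sqrt D$ of $x_i$, except with probability $e^{-\Omega(D)}$. It is then a step. Otherwise, its probability of falling within $a\sqrt D$ of a given earlier anchor is at most $\Pr(|\xi|\le\sqrt D/2)=e^{-\Omega(D)}$, because a ball of fixed radius has the largest Gaussian measure when it is centred. If it avoids all anchors in this way, it is a jump.

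Stop the estimator at the first query that is neither a step nor a jump. By a union bound, on every instance this happens with probability at most $D^{2A}e^{-\Omega(D)}=o(1)$. The stopped estimator is a $(c\sqrt D,a\sqrt D)$-learner. By Theorem 1, the prior average of the probability in Eq. 3 tends to $1$, a contradiction. □

### B.5 Proof of Theorem 3

In this proof, implied constants may depend on $b$ and $\delta$. Set

$$k=\lceil D^{\delta/40}\rceil,\quad B=\exp(D^{\delta/40})\le e^k,\quad m=\lfloor D^{4b-1}k^{-21}\rfloor,\quad\rho=D^b,\quad r=D^{b-\delta}.$$

Then $\log D=O(\log k)$. Since $4b-1>\delta$, we also have $m=\Omega(k^{19})$.

**The lists** Apply Lemma 7 with $y_j=j^2$, $\tau=2k^2$ and $\kappa=k^{-2}$. The values $t_j$ lie in $[2,2k^4]$, and distinct ones differ by at least $2k^{-2}$. Hence $n\le k^2$, $T\le3k^4$ and $W\le6k^4$. By Eq. 10, $\Lambda\le2k$, so $d=\Omega(k^{-8})$.

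**The polynomial** Apply Lemma 6(ii) with $p=k$, $M=42k^4$ and $s=k^{-8}$. Then $P\le43k^7$, $g\le1$ and $v\le7k^4$. For large $D$,

$$\varepsilon\le3(43/k)^k\le B^{-C_0}.$$

**The conditions** We have $J\le4k^2m\le D$ and $H=O(D^{1-2b}k^7\log k)=o(D)$. Also $r+1=o(s\rho)$, because $s\rho$ has order $D^{b-\delta/5}$ and $\delta/5<b$. This gives (a).

Next, $R^2=O(D^{4b-1}k^{-19}\log k)$ and $vH^2\log D=O(D^{2-4b}k^{18}\log^3k)$. The quantity in (b) is therefore $O(Dk^{-1}\log^4k)=o(D)$. The quantity in (c) is at most $e^kDk^{-7k}=o(1)$.

The upper Hessian bound in Proposition 5 is $O(D^{1-2b}k^{11}\log^2k)=o(D^{1-2b+\delta})$. Finally $md=\Omega(D^{4b-1}k^{-29})$, so $\mathcal E=D^{4b-1-\delta}$ is $o(md)$. The theorem follows. □

### B.6 Proof of Proposition 4

We use the following result [Applegate and Kannan, 1991, Lovász and Vempala, 2006]. Let $V$ be convex and $L$-Lipschitz on a given ball of radius $r$ in $\mathbb R^D$. Then the integral of $e^{-V}$ over the ball can be estimated to relative error $\eta$, with probability $0.99$, from $\mathrm{poly}(D,Lr,1/\eta)$ evaluations of $V$ in the ball.

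Let $V$ be either potential. Shift its argument and its value so that its minimum is $V(0)=0$. Convexity gives $V(x/2)\le V(x)/2$, and hence $\int e^{-V/2}\le2^D\int e^{-V}$. By Markov's inequality, the set $\{V\le2D\}$ carries at least a fraction $1-(2/e)^D$ of the mode. Since $V(x)\ge|x|^2/4$, this set has diameter at most $2\sqrt{8D}<6\sqrt D$.

With probability $1-o(1)$, a data point from the mode lies in this set. The ball of radius $6\sqrt D$ around it then contains the whole set, and $V$ is $O(\beta\sqrt D)$-Lipschitz on that ball. Integrating over one such ball per mode gives estimates $\hat Z_0,\hat Z_1$ with relative error at most $\eta/10$. With $N_0,N_1$ the label counts, output

$$\hat\theta=\log(N_1/N_0)+\log(\hat Z_0/\hat Z_1).$$

With $C\eta^{-2}$ data points, Hoeffding's inequality puts $\log(N_1/N_0)$ within $\eta/2$ of $\theta^*+\log(Z_1/Z_0)$ with probability $0.99$. A union bound completes the proof. □

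The same tail bound justifies the remark after Theorem 1. In $\mathcal M(1-\delta,1+\delta)$, each potential satisfies $\log\int e^{-V}=-\min V+O(D)$. For data points $x$ with label $1$ and $x'$ with label $0$, it follows that $V_1(x)-V_0(x')=\theta^*+O(D)$ with probability $1-o(1)$.
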